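# Oracle-Efficient Forecasting for the Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what computational efficiency costs in sequential probability assignment with a known design. Let $R$ be the minimax regret of a class over $n$ rounds. Our forecaster, RNML, rounds a log-concave version of the normalized maximum likelihood distribution. For every convex class with a least-squares oracle, it runs in polynomial time and has regret $O(\sqrt{nR}+\log\log n)$. We prove that this rate is optimal whenever $R=n^\beta$ with $\beta>1/3$, even for forecasters that can maximize arbitrary concave functions over the class. Convexity therefore makes maximum likelihood tractable without making minimax prediction tractable. We also obtain the optimal oracle-efficient rate for non-convex classes, and the optimal approximation ratio, up to logarithms, for computing $R$ itself.

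## 1 Introduction

Sequential probability assignment asks a forecaster to predict a string almost as well as the best member of a given class. Its statistical side has an exact solution. The normalized maximum likelihood (NML) distribution is minimax optimal, and its regret $R$ is the logarithm of its normalizer (Shtarkov, 1987). That normalizer is a sum of $2^n$ maximized likelihoods, and efficient substitutes have been found only one model at a time. This raises a basic question: if we can optimize over a class, how close to its minimax regret can we efficiently come?

The central case is that of convex classes, which include mixtures of experts and most shape-constrained or smoothness-constrained models. Here maximum likelihood is a convex program, and random walks can compute related quantities such as volumes. One might therefore hope for a single polynomial-time forecaster that is nearly minimax for every convex class.

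We show that none exists, and we give a forecaster that attains the best possible rate. Rounded Normalized Maximum Likelihood (RNML) views each label as the rounding of a noisy real-valued observation. The noise is additive and log-concave, so the NML density of these observations can be sampled. The obstruction to doing better is specific to probabilities near zero or one. A convex class can hide its complexity in a region of small probabilities that convex optimization fails to find.

For $n$ rounds and a class with minimax regret $R$, our results are as follows.

1. For convex classes, RNML runs in polynomial time and has regret $O(\sqrt{nR}+\log\log n)$. If all probabilities lie in $[\delta,1-\delta]$, its regret is $O(R/\delta+1)$ (Theorems 1 and 2, Corollary 3).
2. For every $\beta>1/3$, polynomially many oracle calls force regret $\Omega(n^{(1+\beta)/2})$ on some convex class with $R\le n^\beta$. The factor $1/\delta$ is also necessary (Theorem 5, Corollary 6).
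3. For arbitrary classes, the same upper bound holds with an empirical risk minimization oracle (Theorem 4). By a theorem of Wu (2026), it is optimal for every $\beta\in(0,1)$.
4. For convex classes, $1+R$ can be approximated in polynomial time within a factor $O(\sqrt n)$. This ratio is optimal up to logarithms (Theorem 7).

For example, minimax regret $n^{1/2}$ becomes $n^{3/4}$ for efficient forecasters. For convex classes with $\beta<1/3$ we prove a polynomial gap but do not determine its exponent.

## 2 Related Work

Most work on the logarithmic loss concerns the size of $R$. It is the parametric complexity of the minimum description length principle (Rissanen, 1996; Grünwald, 2007), and for large classes it is bounded through covering numbers (Cesa-Bianchi and Lugosi, 2001; Bilodeau et al., 2020). Mourtada (2023) identifies the Gaussian analogue for a convex set with the logarithm of its Wills functional, and proves a comparison inequality for it. We use a similar integral with non-Gaussian noise. Our comparison is between noise models, whereas his is between sets.

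Efficient methods are known for particular models. Examples are multinomials (Kontkanen and Myllymäki, 2007), isotonic sequences (Kotłowski et al., 2016), and, through log-concave sampling, portfolios and logistic regression (Kalai and Vempala, 2002; Foster et al., 2018).

Bhatt et al. (2023) studied reductions from probability assignment to likelihood maximization for general classes, against smoothed adversaries. Their efficient and minimax rates are polynomially far apart. We treat the known-design form of this question.

The standard tool for a known design is random playout (Cesa-Bianchi and Shamir, 2011; Rakhlin et al., 2012), which needs a Lipschitz loss. Clipping at $\delta$ gives regret of order $\delta n+\sqrt{nR}/\delta$, or $n^{3/4}R^{1/4}$ after tuning. Our Theorem 4 combines random playout with the sequential NML rule (Roos and Rissanen, 2008) and a new perturbation.

**Comparison with Wu (2026).** Wu proves that polynomially many oracle calls force $\Omega(\sqrt{n\log N})$ mistakes on some class of $N=2^{\lfloor n^\beta\rfloor}$ binary hypotheses. This says nothing about convex classes, because the bound $R\le\log N$ is lost on passing to the convex hull. We use two of his ideas: hiding later branches of a class behind decoys, and coupling the algorithm with a reference run. The new element is a decoy that dominates the hidden branch under almost every query, yet has much smaller regret and keeps it under convex combinations.

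## 3 Problem Setting and Notation

A class is a nonempty compact set $F\subseteq[0,1]^n$, with $n\ge3$. The coordinate $f_t$ is the probability that $f$ assigns to $y_t=1$. A family of regression functions evaluated at known covariates is one example. Write
$$P_u(1)=u,\qquad P_u(0)=1-u,\qquad P_f(y)=\prod_tP_{f_t}(y_t).$$

In round $t$ the forecaster announces a distribution $p_t$ on $\{0,1\}$ and then sees $y_t$. Its regret, and the minimax regret, are
$$\mathrm{Reg}=\log\frac{\max_{f\in F}P_f(y)}{\prod_tp_t(y_t)},\qquad R(F)=\log\sum_{y\in\{0,1\}^n}\max_{f\in F}P_f(y).$$
The string $y$ is arbitrary, is fixed in advance, and has positive likelihood under some $f\in F$. Logarithms are natural, so $0\le R(F)\le n\log2$. We write $R$ for $R(F)$ when the class is clear.

**Definition 1 (Oracles).** An oracle receives an upper semicontinuous objective $J$ and returns a maximizer of $J$ over $F$.

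- A *least-squares oracle* accepts $J(f)=-\|f-x\|_2^2$ for any $x\in\mathbb R^n$.
- A *concave oracle* accepts any concave $J$ that is finite on $(0,1)^n$.
- A *separable oracle* accepts $J(f)=\sum_iJ_i(f_i)$ with $J_i:[0,1]\to[-\infty,\infty)$.

Algorithms access $F$ only through the oracle and must work however it breaks ties. Running time counts oracle calls and operations on real numbers.

**Remark.** For convex classes, our upper bounds use only least-squares fits to artificial labels, as in the access model of Krishnamurthy et al. (2017). Our lower bounds allow the concave oracle, which includes weighted maximum likelihood, linear optimization, membership and separation. They also allow unlimited computation between calls. The separable oracle is empirical risk minimization with arbitrary per-example losses. It is stronger than plain maximum likelihood, and we use it only for classes that need not be convex.

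## 4 Rounded Normalized Maximum Likelihood

Fix $\delta\in(0,1/2]$ and define the probability density
$$\varphi(x)=\exp\Big(-\tfrac1\delta\big(|x|-\tfrac12+\delta\big)_+\Big).$$
This is the uniform density on $[-1/2,1/2]$ with its edges softened at scale $\delta$. If we add such noise to $u\in[\delta,1-\delta]$, the result exceeds $1/2$ with probability exactly $u$.

The NML distribution of the noisy vectors is the law $\pi$ with density $e^{-V}/Z$, where
$$V(z)=\frac1\delta\min_{f\in F}\sum_{i=1}^n\Big(|z_i-f_i|-\tfrac12+\delta\Big)_+,\qquad Z=\int_{\mathbb R^n}e^{-V(z)}\,dz. \tag{1}$$
For $z\sim\pi$, let $Y_i=\mathbf 1\{z_i>1/2\}$. RNML predicts the labels as though they were these rounded variables.

> **Algorithm 1: RNML$(\delta)$**
>
> Set $\eta=1/(4n)$ and $\zeta=1/(2n\log(4n+2))$. For $t=1,\dots,n$:
> 1. Compute $\hat p\in[0,1]$ that is within $\eta$ of $\pi(Y_t=1\mid Y_{<t}=y_{<t})$, except with probability $\zeta$.
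> 2. Predict $p_t(1)=(\hat p+\eta)/(1+2\eta)$ and observe $y_t$.

### 4.1 Efficient Computation of the Forecasts

If $F$ is convex then so is $V$, and conditioning on past labels restricts $\pi$ to a convex set. Step 1 is therefore a log-concave sampling problem.

**Theorem 1.** *Let $F$ be convex, with a least-squares oracle. Algorithm 1 can be implemented in time polynomial in $n$ and $1/\delta$. For any $\zeta>0$, one can also estimate $\log Z$ within $\pm1$, except with probability $\zeta$, in time polynomial in $n$, $1/\delta$ and $\log(1/\zeta)$.*

### 4.2 Classes That Are Not Convex

Without convexity we replace sampling by a random perturbation of the future rounds. The perturbation is a log-odds clipped at a random level $\tau$:
$$\Psi_\tau(u)=\log\frac{\max\{u,\tau\}}{\max\{1-u,\tau\}}.$$

> **Algorithm 2: PlayoutNML$(\delta)$**
>
> For $t=1,\dots,n$:
> 1. For each $i>t$, draw a fresh uniform sign $\sigma_i$ and a fresh uniform $U_i\in[0,1]$. Set $\tau_i=\max\{U_i,\delta\}$.
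> 2. Let $a(f)=\sum_{i<t}\log P_{f_i}(y_i)+4\sum_{i>t}\sigma_i\Psi_{\tau_i}(f_i)$.
> 3. With two calls to the separable oracle, compute $W_b=\max_{f\in F}e^{a(f)}P_{f_t}(b)$ for $b=0,1$.
> 4. Predict $p_t(b)=W_b/(W_0+W_1)$ and observe $y_t$.

## 5 Regret Analysis

The parameter $\delta$ balances two effects. Softer edges distort extreme probabilities, while sharper edges increase $Z$.

**Theorem 2.** *For every class $F$ and every $y$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Reg}\le\tfrac32\,(R/\delta+\delta n)+1.$$
*If $F\subseteq[\delta,1-\delta]^n$, the term $\delta n$ can be dropped.*

The forecaster need not know $R$. It runs one copy for each $\delta$ in $\Delta=\{2^{-j}:1\le j\le\lceil\log_2n\rceil\}$ and predicts with their uniform Bayesian mixture.

**Corollary 3.** *For every convex class with a least-squares oracle, this mixture runs in polynomial time and satisfies $\mathbb E\,\mathrm{Reg}\le4\sqrt{nR}+\log|\Delta|+3$.*

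**Theorem 4.** *For every class $F$ and every $y$, Algorithm 2 satisfies $\mathbb E\,\mathrm{Reg}\le24R/\delta+6\delta n$. Its mixture over $\Delta$ has expected regret $O(\sqrt{nR}+\log\log n)$.*

## 6 Oracle Complexity Analysis

Our main result shows that these rates are forced by the oracle model.

**Theorem 5.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $Q,q\ge1$ be integers, let $L=q\,n^{1/q}\log n\,\log(nQ)$, and suppose $C_0L\le\rho\le n$. Put*
$$T=c_0\min\Big\{\frac{\rho^2}{L},\ \frac{\sqrt{n\rho}}{q}\Big\}.$$
*For every randomized forecaster making at most $Q$ oracle calls, there are a polytope $F\subseteq[T/n,\,1-T/n]^n$, a concave oracle for $F$, and a string $y$ such that*
$$R(F)\le\rho\qquad\text{and}\qquad\mathbb E\,\mathrm{Reg}\ge T.$$

**Corollary 6.** *Consider the best worst-case expected regret of forecasters making polynomially many oracle calls. Implied constants may depend on the exponents involved.*

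1. *For convex classes with a concave oracle and $R\le n^\beta$, it is $\Theta(n^{(1+\beta)/2})$ if $1/3<\beta\le1$. It is $\Omega(n^{2\beta}/\log^3n)$ if $0<\beta\le1/3$.*
2. *For convex classes in $[\delta,1-\delta]^n$ with a concave oracle, where $\delta=n^{-a}$ and $0<a<1/3$, the factor $1/\delta$ in Theorem 2 is optimal.*
3. *For arbitrary classes with a separable oracle and $R\le n^\beta$, it is $\Theta(n^{(1+\beta)/2})$ for every $0<\beta<1$.*

The same construction determines how well the parametric complexity can be computed.

**Theorem 7.** *For convex classes with a least-squares oracle, a polynomial-time algorithm outputs $\hat R$ such that $R\le\hat R\le4\sqrt{nR}+4$ with probability at least $0.9$. Conversely, with the parameters of Theorem 5, no algorithm making $Q$ calls to a concave oracle distinguishes convex classes with $R\le\rho$ from those with $R\ge c_0\sqrt{n\rho}/q$ with success probability $2/3$.*

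Taking $q=\lceil\log n\rceil$ and $\rho=C_0L$ shows that the best approximation ratio for $1+R$ is $\sqrt n$, up to logarithmic factors.

### 6.1 An Example

Consider the set of sparse bumps $B=\{v\in[0,\varepsilon]^m:\sum_iv_i\le\varepsilon^2m\}$, with $\varepsilon m\ge1$. On a baseline probability of $\varepsilon$, a typical string has about $\varepsilon m$ ones, and a bump can double the probability of each. The minimax regret is then of order $\varepsilon m$. On a baseline of $1/2$, the same bumps have regret at most $2\varepsilon^2m$.

The hard class has many such blocks. A secret key makes the baseline low on much of a block, and decoys imitate the key while keeping the baseline high. Each branch of the class has free bumps on a low baseline in only one block, so the minimax forecaster pays the larger price once. An efficient forecaster cannot find the later branches in time, and pays it in every block.

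## 7 Proofs

We first state two supporting lemmata. They are proved in the appendix, together with Theorem 1.

### 7.1 Supporting Results

**A comparison inequality.** Both upper bounds rest on the following fact, which needs no convexity.

**Lemma 8.** *Let $\gamma\ge\log2$. For each $i\le n$, let $\{g_i(\cdot\mid u):u\in[0,1]\}$ be probability densities with respect to a common measure $dz_i$. Suppose $g_i(z_i\mid u)\le e^{\gamma|u-u'|}g_i(z_i\mid u')$ for all $z_i,u,u'$. Then*
$$\log\int\max_{f\in F}\prod_{i=1}^ng_i(z_i\mid f_i)\,dz\le\frac{\gamma}{\log2}\,R(F).$$

**Keys and decoys.** Given $n$, $Q$ and $q$, set
$$\alpha=(nQ)^{-4},\qquad\mu=\frac1{20q},\qquad\ell=\lceil640\,q\log(nQ)\rceil,\qquad d=\lceil\ell\,n^{1/q}\rceil.$$
A *key* is a vector $\theta\in\{0,1\}^d$ with independent Bernoulli$(\mu)$ entries. Let $\nu_0$ be its law, and define the polytope
$$\Theta=\{\mathbb E_\nu\theta:\ \nu\text{ a probability distribution with }\nu\le\nu_0/\alpha\}\subseteq[0,1]^d.$$
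This is a zonoid trimmed region in the sense of Koshevoy and Mosler (1997).

**Lemma 9.** *For every $m\le n$ there is a linear map $M:[0,1]^d\to[0,1/2]^m$ with the following properties.*

1. *For every $w\in\mathbb R^m$, a random key satisfies $\langle w,M\theta\rangle\le\max_{\theta'\in\Theta}\langle w,M\theta'\rangle$ with probability at least $1-\alpha$.*
2. *For every $\theta'\in\Theta$, at most $d$ coordinates of $M\theta'$ are below $1/(80q^2)$.*
3. *With probability at least $0.9$, at least half the coordinates of $M\theta$ are zero.*

### 7.2 Proof of the Regret Bounds

**Proof of Theorem 2.** Let $\bar u=\int_{1/2}^\infty\varphi(z-u)\,dz$. For $u\in[\delta,1-\delta]$ we have $\bar u=u$. For $u<\delta$ we have $\bar u=\delta e^{u/\delta-1}\in[u,\delta]$, and the case $u>1-\delta$ is symmetric. Hence $P_{\bar u}(b)\ge(1-\delta)P_u(b)$ for all $u$ and $b$.

By (1), $e^{-V(z)}=\max_f\prod_i\varphi(z_i-f_i)$. Integrating over the region $\{Y=y\}$ gives, for every $f\in F$,
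$$Z\,\pi(Y=y)\ge\prod_iP_{\bar f_i}(y_i)\ge(1-\delta)^nP_f(y).$$
Since $\log\varphi$ is $(1/\delta)$-Lipschitz, Lemma 8 gives $\log Z\le R/(\delta\log2)$. Also $-\log(1-\delta)\le\frac32\delta$ for $\delta\le1/2$. Therefore
$$\log\frac{\max_fP_f(y)}{\pi(Y=y)}\le\log Z+\tfrac32\delta n\le\tfrac32(R/\delta+\delta n). \tag{2}$$
If $F\subseteq[\delta,1-\delta]^n$, then $\bar f=f$ and the term $\delta n$ disappears.

It remains to account for sampling. When Step 1 succeeds,
$$p_t(y_t)\ge\frac{\pi(Y_t=y_t\mid Y_{<t}=y_{<t})}{1+2\eta}.$$
When it fails, the loss is at most $\log(4n+2)$. The expected total loss thus exceeds $-\log\pi(Y=y)$ by at most $2\eta n+n\zeta\log(4n+2)=1$. ∎

**Proof of Corollary 3.** The mixture loses at most $\log|\Delta|$ more than any of its components. Let $x=\sqrt{R/n}<1$. Either some $\delta\in\Delta$ lies in $(x/2,x]$, or the smallest $\delta\in\Delta$ lies in $(x,1/n]$. In both cases
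$$\tfrac32(R/\delta+\delta n)\le4\sqrt{nR}+2. \tag{3}$$
Theorems 1 and 2 complete the proof. ∎

**Proof of Theorem 4.** We first show that, for any fixed function $a$ from Step 2,
$$\log(W_0+W_1)\le\mathbb E_{\sigma,\tau}\max_{f\in F}\big[a(f)+4\sigma\Psi_\tau(f_t)\big]+2\delta. \tag{4}$$
Subtract a constant so that $\max a=0$. Let $f^0$ attain the maximum, and put $u_0=f^0_t$. Both $W_1-u_0$ and $W_0-(1-u_0)$ are nonnegative. If $\Gamma$ is the larger of the two, then
$$\log(W_0+W_1)\le W_0+W_1-1\le2\Gamma.$$
The expectation in (4) is nonnegative, as the choice $f=f^0$ shows. By the symmetry $\Psi_\tau(1-u)=-\Psi_\tau(u)$, we may therefore assume $\Gamma=W_1-u_0>0$.

Let $f$ attain $W_1$ and put $u=f_t$. Then $u\ge W_1>u_0$ and $a(f)=\log(W_1/u)\le0$. Since $u>u_0$,
$$\Psi_\tau(u)-\Psi_\tau(u_0)\ge\log\frac{u}{\max\{u_0,\tau\}}.$$
Choose $f^0$ when $\sigma=-1$, and the better of $f^0$ and $f$ when $\sigma=1$. For fixed $\tau$, the average over $\sigma$ in (4) is then at least
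$$\tfrac12\big(a(f)+4\Psi_\tau(u)-4\Psi_\tau(u_0)\big)_+\ge2\Big(\log\frac{W_1}{\max\{u_0,\tau\}}\Big)_+=2\int_{u_0}^{W_1}\frac{\mathbf 1\{\tau\le x\}}{x}\,dx,$$
where we used $a(f)\ge4a(f)$. We have $\Pr(\tau\le x)=x$ for $x\in[\delta,1]$, so the expectation of the right side is at least $2(\Gamma-\delta)$. This proves (4).

Now define
$$\Phi_t=\mathbb E\max_{f\in F}\Big[\sum_{i\le t}\log P_{f_i}(y_i)+4\sum_{i>t}\sigma_i\Psi_{\tau_i}(f_i)\Big].$$
In round $t$ we have $\mathbb E\log W_{y_t}=\Phi_t$. By (4), the expected loss in that round is at most $\Phi_{t-1}-\Phi_t+2\delta$. Summing gives $\mathbb E\,\mathrm{Reg}\le\Phi_0+2\delta n$.

To bound $\Phi_0$, fix the $\tau_i$ and consider the densities on $\{-1,1\}$
$$g_i(\sigma\mid u)=\frac{\exp(\delta\sigma\Psi_{\tau_i}(u))}{2\cosh(\delta\Psi_{\tau_i}(u))}.$$
The maps $u\mapsto\delta\Psi_{\tau_i}(u)$ and $x\mapsto\sigma x-\log\cosh x$ are both $2$-Lipschitz, so Lemma 8 applies with $\gamma=4$. Using $\cosh x\le e^{x^2/2}$ and $|\Psi_\tau|\le\log(1/\tau)$, we get
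$$\log\mathbb E_\sigma\exp\Big(\delta\max_f\sum_i\sigma_i\Psi_{\tau_i}(f_i)\Big)\le6R+\frac{\delta^2}2\sum_i\log^2(1/\tau_i).$$
Jensen's inequality and $\mathbb E\log^2(1/\tau_i)\le2$ give $\Phi_0\le24R/\delta+4\delta n$. The claim about the mixture follows from (3). ∎

### 7.3 Proof of the Lower Bounds

**The construction.** Let $r,m,s$ be positive integers with $rm\le n$ and $\varepsilon=s/m\le1/8$. Divide the first $rm$ rounds into $r$ blocks of length $m$. In any remaining rounds, all members of the class predict $1/2$ and the labels are fair coins. These rounds do not affect $R$, and we omit them from the notation.

With $M$ from Lemma 9, define the baseline, the bumps and the decoy set by
$$c(\theta)=\varepsilon\mathbf 1+M\theta,\qquad B=\Big\{v\in[0,\varepsilon]^m:\sum_iv_i\le\varepsilon s\Big\},\qquad D=c(\Theta)+B.$$
Draw independent keys $\theta_1,\dots,\theta_r$ and put $H_j=c(\theta_j)+B$. Given the keys, draw $y\sim P_{\mathbf c}$, where $\mathbf c=(c(\theta_1),\dots,c(\theta_r))$.

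In block $j$, consider the coordinates that have baseline exactly $\varepsilon$ and label $1$. *Mark* the first $s$ of them, or all of them if there are fewer. Let $N_j$ be the number marked. Let $h_j\in H_j$ be obtained from $c(\theta_j)$ by raising the marked coordinates to $2\varepsilon$. Define
$$A_0=D^r,\qquad A_k=\{h_1\}\times\dots\times\{h_{k-1}\}\times H_k\times D^{r-k}\quad(1\le k\le r),$$
$$F_k=\mathrm{conv}(A_0\cup\dots\cup A_k).$$
The hard class is the polytope $F=F_r\subseteq[\varepsilon,3/4]^n$. Note that $F_k$ depends only on the first $k$ keys and on the labels in the blocks before $k$.

The vector $h=(h_1,\dots,h_r)$ belongs to $A_r$, and
$$P_h(y)/P_{\mathbf c}(y)=2^{N_1+\dots+N_r}. \tag{5}$$

Suppose $\theta_j$ satisfies the event in Lemma 9(3). Then $N_j=\min\{X,s\}$, where $X$ is binomial with at least $m/2$ trials and success probability $\varepsilon$. The sum of two independent copies of $X$ stochastically dominates $X'\sim\mathrm{Bin}(m,\varepsilon)$, which has mean $s$ and variance at most $s$. Since $\min\{\cdot,s\}$ is subadditive,
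$$\mathbb E[N_j\mid\theta_j]\ge\tfrac12\mathbb E\min\{X',s\}=\tfrac12\big(s-\tfrac12\mathbb E|X'-s|\big)\ge s/4. \tag{6}$$
In particular, $\mathbb EN_j\ge s/5$.

**The class has small minimax regret.**

**Lemma 10.** *For all keys and labels,*
$$R(F)\le80q^2\varepsilon rs+s+14\,rd\log n.$$
*The same bound holds for $R(F_0)$ without the term $s$.*

*Proof.* A member of $F$ is a convex combination of points of $A_0,\dots,A_r$, with weights $\lambda_0,\dots,\lambda_r$. Write $\lambda_{<j}=\sum_{k<j}\lambda_k$ and $\lambda_{>j}=\sum_{k>j}\lambda_k$. Because $D$ is convex, the members of $F$ are exactly the vectors whose $j$th block is
$$\lambda_{<j}\big(c(\theta'_j)+v'_j\big)+\lambda_j\big(c(\theta_j)+v_j\big)+\lambda_{>j}h_j,\qquad\theta'_j\in\Theta,\quad v_j,v'_j\in B. \tag{7}$$
Call $\omega=(\lambda,\theta'_1,\dots,\theta'_r)$ the *parameter*. Let $F^\omega$ be the set of vectors (7) with that parameter, and let $a\in F^\omega$ be the one with all bumps zero.

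We first bound $R(F^\omega)$. Call coordinate $i$ of block $j$ *thin* if $(M\theta'_j)_i<1/(80q^2)$. By Lemma 9(2), each block has at most $d$ thin coordinates. On every other coordinate, $a_{ji}\ge\lambda_{<j}/(80q^2)$. Put
$$e_{ji}=\varepsilon\lambda_j+\varepsilon\mathbf 1\{i\text{ is thin in block }j\},$$
which depends only on $\omega$. Every $f\in F^\omega$ satisfies
$$\frac{1-f_{ji}}{1-a_{ji}}\le1,\qquad\frac{f_{ji}}{a_{ji}}=1+\frac{\lambda_{<j}v'_{ji}+\lambda_jv_{ji}}{a_{ji}}\le\exp(80q^2v'_{ji})\Big(1+\frac{e_{ji}}{a_{ji}}\Big).$$
Since $\sum_{j,i}v'_{ji}\le\varepsilon rs$, summing over all label strings $x$ gives
$$\sum_x\max_{f\in F^\omega}P_f(x)\le e^{80q^2\varepsilon rs}\sum_xP_a(x)\prod_{x_{ji}=1}\Big(1+\frac{e_{ji}}{a_{ji}}\Big)=e^{80q^2\varepsilon rs}\prod_{j,i}(1+e_{ji}).$$
As $\varepsilon m=s$, it follows that
$$R(F^\omega)\le80q^2\varepsilon rs+s(1-\lambda_0)+rd.$$

We now discretize the parameter, which lies in a unit cube of dimension at most $3rd$. Divide this cube into cells of side $n^{-4}$. Choose one valid parameter from each cell that contains one, giving at most $n^{12rd}$ representatives.

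Replacing $\omega$ by its representative in (7), with the same bumps, changes each coordinate by at most $(r+2)n^{-4}\le2n^{-3}$. All label probabilities are at least $\varepsilon\ge1/n$. Each likelihood therefore changes by a factor of at most $(1+2n^{-2})^n\le e$. Hence
$$R(F)\le1+12\,rd\log n+\max_\omega R(F^\omega),$$
which proves the first claim. For $F_0$, repeat the argument with $\lambda_0=1$. ∎

**The later branches are hidden.** Define a concave oracle $O_k$ for $F_k$ as follows. Given $J$, find the least $j$ such that $F_j$ contains a maximizer of $J$ over $F_k$. Return the maximizer in $F_j$ of least Euclidean norm. The forecaster is given $O_r$. If $J$ has the same maximum over $F_k$ and $F$, then $O_k(J)=O_r(J)$.

**Lemma 11.** *Condition on the keys and labels of the first $k$ blocks, where $0\le k\le r$, and fix a query $J$. Then $O_k(J)\ne O_r(J)$ with probability at most $r\alpha$.*

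*Proof.* Let $f^0=O_k(J)$. The function $J$ is finite and concave on an open set containing $F$. By the first-order optimality condition, it has a supergradient $w=(w_1,\dots,w_r)$ at $f^0$ such that $f^0$ maximizes $\langle w,\cdot\rangle$ over $F_k$. We choose $w$ as a function of $J$ and $F_k$, so it is independent of the later keys.

By Lemma 9(1), except with probability $r\alpha$,
$$\max_{x\in H_j}\langle w_j,x\rangle\le\max_{x\in D}\langle w_j,x\rangle\qquad\text{for all }j>k. \tag{8}$$
Assume (8), and compare $A_l$ with $A_k$ block by block for $l>k$.

- Before block $k$ and after block $l$, the factors are equal.
- In block $k$, when $k\ge1$, we have $\{h_k\}\subseteq H_k$.
- In a block $j$ with $k<j\le l$, the factor of $A_l$ is contained in $H_j$ and the factor of $A_k$ is $D$.

Thus $\max_{A_l}\langle w,\cdot\rangle\le\max_{A_k}\langle w,\cdot\rangle\le\langle w,f^0\rangle$. Consequently, every $f\in F$ satisfies
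$$J(f)\le J(f^0)+\langle w,f-f^0\rangle\le J(f^0).$$
So $J$ has the same maximum over $F_k$ and $F$. ∎

**Proof of Theorem 5.** Fix the forecaster's random seed. Define a *reference run* on the same labels, in which $O_k$ answers every query made while the next unseen label belongs to block $k$. After block $r$, use $O_r$. If this run would exceed $Q$ calls or fail to predict, it stops querying and predicts $1/2$ from then on.

A reference query in block $k$ is determined by the keys and labels of the first $k$ blocks. Let $E$ be the event that every reference answer agrees with $O_r$. Lemma 11 and a union bound over the queries give
$$\Pr(E^c)\le Qr\alpha\le n^{-3}.$$
On $E$, the actual and reference runs coincide.

Let $p(y)$ and $p^{\rm ref}(y)$ be the products of the probabilities that the two runs assign to the labels. Given the keys, $O_k$ depends only on labels from earlier blocks. Each reference prediction therefore depends only on labels already seen. So, given the keys, $p^{\rm ref}$ is a probability distribution on $\{0,1\}^n$, and $\mathbb E[p^{\rm ref}(y)/P_{\mathbf c}(y)]=1$.

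On $E$ we use $\log x\ge1-1/x$. On $E^c$ we use $p(y)\le1$ and $P_{\mathbf c}(y)\ge n^{-n}$. This gives
$$\mathbb E\log\frac{P_{\mathbf c}(y)}{p(y)}\ge\Pr(E)-1-\Pr(E^c)\,n\log n\ge-\frac{1+n\log n}{n^3}.$$
Together with (5) and (6), for $n\ge100$,
$$\mathbb E\,\mathrm{Reg}\ge\frac{rs\log2}5-\frac{1+n\log n}{n^3}\ge\frac{rs}9. \tag{9}$$
This holds for every seed. After averaging over the seed, some fixed choice of keys and labels satisfies (9).

It remains to choose the parameters. We have $d\log n=O(L)$, so a large enough $C_0$ ensures $\rho\ge42\,d\log n$ and $n\ge100$. Set
$$r=\Big\lfloor\frac{\rho}{42\,d\log n}\Big\rfloor,\qquad m=\Big\lfloor\frac nr\Big\rfloor,\qquad s=\Big\lfloor\min\Big\{\frac\rho3,\ \frac{\sqrt{n\rho}}{22\,qr}\Big\}\Big\rfloor.$$
Then $r\ge1$ and $m\ge n/(2r)$. Also $s\ge1$, because $\sqrt{n\rho}\ge\rho\ge42\,dr$ and $d\ge q$. Moreover,
$$rs/n\le\varepsilon\le2rs/n\le1/11.$$
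The first term in Lemma 10 is at most $160q^2r^2s^2/n\le\rho/3$. The other two are also at most $\rho/3$, so $R(F)\le\rho$.

Finally, $rs/9\ge T$ when $c_0$ is small enough. This gives the regret bound, and it also gives $\varepsilon\ge T/n$. ∎

**Proof of Corollary 6.** The upper bounds are Theorem 2, Corollary 3 and Theorem 4.

For part 1, take $\rho=n^\beta$ in Theorem 5. If $\beta>1/3$, choose a constant $q>2/(3\beta-1)$. The second term in $T$ is then the smaller one for large $n$. If $\beta\le1/3$, choose $q=\lceil\log n\rceil$, so that $L=O(\log^3n)$.

For part 2, choose $q$ as above for $\beta=1-2a$, and take $\rho=(q\delta/c_0)^2n$. For large $n$ we have $T=\delta n$. Thus $F\subseteq[\delta,1-\delta]^n$, and the regret is $\Omega(\rho/\delta)$ while $R(F)\le\rho$.

For part 3 we use Theorem 1.1 of Wu (2026), which states the following. Fix $\beta\in(0,1)$, a polynomial query budget, and $n$ large enough. For every randomized learner with a linear optimization oracle that breaks ties lexicographically, there are $H\subseteq\{0,1\}^n$ of size $2^{\lfloor n^\beta\rfloor}$ and $y\in H$ on which it makes $\Omega_\beta(\sqrt{n\log|H|})$ mistakes in expectation.

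For such a class $R(H)=\log|H|$, and the best member has zero loss. On $\{0,1\}^n$, separable objectives are affine once $-\infty$ is replaced by a sufficiently negative number. A forecaster therefore yields such a learner by guessing its likelier label. Each mistake costs the forecaster at least $\log2$. ∎

**Proof of Theorem 7.** No distribution has worst-case regret below $R$. Hence (2) and (3) give
$$R\le\min_{\delta\in\Delta}\big(\log Z+\tfrac32\delta n\big)\le4\sqrt{nR}+2.$$
Estimate each $\log Z$ within $\pm1$ using Theorem 1, take the minimum, and add $1$.

For the converse, use the construction with $r=1$, $m=n$ and $s=\lfloor\sqrt{n\rho}/(22q)\rfloor$. The class $F_0$ is not random, and Lemma 10 gives $R(F_0)\le\rho$. The class $F_1$ depends only on $\theta_1$. By (5), (6) and Jensen's inequality, with probability at least $0.9$,
$$R(F_1)\ge\log\mathbb E[2^{N_1}\mid\theta_1]\ge\frac{s\log2}4\ge\frac{c_0\sqrt{n\rho}}q.$$

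Apply Lemma 11 with $k=0$ to the queries that an algorithm makes on $O_0$. Its runs on $O_0$ and $O_1$ differ with probability at most $n^{-3}$. However, a correct algorithm answers "small" with probability at least $2/3$ on $F_0$, and with probability at most $1/3+0.1$ on the random class $F_1$. This is a contradiction. ∎

## 8 Discussion

Under the logarithmic loss, the optimal oracle-efficient regret is the geometric mean of the horizon and the minimax regret. For convex classes this rate is attainable in polynomial time, and it cannot be improved when $R=n^\beta$ with $\beta>1/3$. The loss comes entirely from extreme probabilities: on convex classes bounded away from zero and one, RNML is minimax up to constants.

Two questions remain. For convex classes with $\beta<1/3$, the optimal exponent lies between $2\beta$ and $(1+\beta)/2$, and we do not know its value. Our lower bounds also concern oracle access. It would be interesting to prove them for explicitly described polytopes under a standard complexity assumption.

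## Appendix A: Proof of Theorem 1

We use the grid walk of Applegate and Kannan (1991), together with two standard facts.

- **Isoperimetry** (Applegate and Kannan, 1991; Lovász and Simonovits, 1993). Consider a log-concave probability density on a box of diameter $D_0$, and a finite union $S$ of sub-boxes. The integral of the density over the interior boundary of $S$ is at least $\min\{\Pr(S),1-\Pr(S)\}/D_0$.
- **Mixing** (Sinclair and Jerrum, 1989). A lazy reversible chain with conductance $\phi$ and least stationary probability $\pi_{\min}$ is within $\xi$ of stationarity in total variation after $O(\phi^{-2}\log(1/(\xi\pi_{\min})))$ steps.

Let $\xi\le1/10$ be an accuracy parameter, chosen below.

**Evaluation.** The function $V$ is a partial minimum of a jointly convex function over a convex set, so it is convex. It is $(1/\delta)$-Lipschitz in $\ell_1$. The objective in (1) is $(\sqrt n/\delta)$-Lipschitz in $f$, and $F$ has diameter at most $\sqrt n$. Projected subgradient descent from a fixed starting point therefore computes a deterministic value $\tilde V(z)$ within $\xi$ of $V(z)$. It uses $O(n^2/(\delta\xi)^2)$ least-squares calls.

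**Truncation.** For $z_i\ge3/2$, the function $V$ is affine in $z_i$ with slope $1/\delta$. For $z_i\le-1/2$, it is affine with slope $-1/\delta$. Let $\Lambda$ be the least power of two that is at least $1+\log(2n/\xi)$. Then the box $[\frac12-\Lambda,\frac12+\Lambda]^n$ has probability at least $1-\xi$ under $\pi$, also after conditioning on any labels.

**Sampling.** Divide this box into cubes of side $h$, where $h$ is the largest power of two that is at most $\delta\xi/n$. On each cube, $V$ varies by at most $\xi$. Fix any sub-box made of cubes. Run the Metropolis chain on its cubes, with weights $e^{-\tilde V}$ at their centers, proposing each neighbor with probability $1/(4n)$.

The stationary probabilities are within a factor $e^{4\xi}$ of those of $\pi$ conditioned on the sub-box. The flow between adjacent cubes is $\Omega(h/n)$ times the integral of the conditional density over their common face. Isoperimetry gives conductance $\Omega(h/(\Lambda n^{3/2}))$. Also
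$$\log(1/\pi_{\min})=O\big(n\log(\Lambda/h)+n\Lambda/\delta\big).$$
So the chain mixes in polynomial time. By Hoeffding's inequality, independent runs estimate the conditional probability of either half of the sub-box within $O(\xi)$. The cost is logarithmic in the inverse failure probability.

Within the box, the event $\{Y_{<t}=y_{<t}\}$ is such a sub-box, and $Y_t$ splits it in half. Taking $\xi$ to be a small multiple of $\eta$ implements Step 1.

**Integration.** Starting from the full box, repeatedly halve a side and keep the half with the larger estimated probability. After $n\log_2(2\Lambda/h)$ steps, one cube remains. Each retained estimate is at least $1/2$, so it has relative error $O(\xi)$. Their product estimates the probability of the final cube within a factor $\exp(O(\xi n\log(\Lambda/h)))$.

The integral of $e^{-V}$ over that cube is $h^ne^{-\tilde V}$, evaluated at its center, up to a factor $e^{2\xi}$. Dividing this integral by the estimated probability estimates $Z$. A sufficiently small inverse-polynomial $\xi$ makes the error in $\log Z$ at most $1$. ∎

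## Appendix B: Proofs of Lemmata

**Proof of Lemma 8.** Put $\kappa=\gamma/\log2\ge1$. We begin with one coordinate $j$. Let $w\ge0$ be continuous on $F$, and let $f^0$ maximize it. For every $f\in F$,
$$\sum_{b\in\{0,1\}}\max_{f'}w(f')^{1/\kappa}P_{f'_j}(b)\ge w(f)^{1/\kappa}\sum_b\max\{P_{f_j}(b),P_{f^0_j}(b)\}=w(f)^{1/\kappa}\big(1+|f_j-f^0_j|\big).$$
For $x\in[0,1]$ we have $(1+x)^\kappa\ge2^{\kappa x}=e^{\gamma x}$. Comparing each density with $g_j(\cdot\mid f^0_j)$, which integrates to one, now gives
$$\int\max_fw(f)\,g_j(z_j\mid f_j)\,dz_j\le\max_fw(f)\,e^{\gamma|f_j-f^0_j|}\le\Big(\sum_b\max_fw(f)^{1/\kappa}P_{f_j}(b)\Big)^\kappa. \tag{10}$$

Define
$$I_j(w)=\int\max_fw(f)\prod_{i\le j}g_i(z_i\mid f_i)\,dz_1\cdots dz_j,\qquad w_b(f)=w(f)P_{f_j}(b)^\kappa.$$
Apply (10) to the integral over $z_j$, with weight $w(f)\prod_{i<j}g_i(z_i\mid f_i)$. Then apply Minkowski's inequality in $L^\kappa(dz_1\cdots dz_{j-1})$:
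$$I_j(w)^{1/\kappa}\le\Big\|\sum_b\Big(\max_fw_b(f)\prod_{i<j}g_i(z_i\mid f_i)\Big)^{1/\kappa}\Big\|_\kappa\le\sum_bI_{j-1}(w_b)^{1/\kappa}.$$
Iterating from $j=n$ down to $I_0(w)=\max w$ yields $I_n(1)^{1/\kappa}\le\sum_y\max_fP_f(y)$. ∎

**Proof of Lemma 9.** Draw $m$ independent uniform tuples from $[d]^q$. For a fixed $S\subseteq[d]$ with $|S|\le\ell$, each tuple lies in $S^q$ with probability at most $(\ell/d)^q\le1/n$. The probability that at least $d$ of them do is at most $\binom md n^{-d}\le1/d!$.

Since $2^d<d!$, we can fix the tuples so that, for every such $S$, fewer than $d$ of them lie in $S^q$. Define $(M\theta)_i$ to be half the average of $\theta$ over the entries of the $i$th tuple.

For part 1, suppose the inequality fails on an event of probability at least $\alpha$. The conditional mean of the key on this event belongs to $\Theta$. It also strictly exceeds the maximum over $\Theta$, which is impossible.

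For part 2, let $\theta'=\mathbb E_\nu\theta$ with $\nu\le\nu_0/\alpha$, and let $S=\{k:\theta'_k<\mu/2\}$. By Jensen's inequality,
$$e^{-\mu|S|/2}\le\mathbb E_\nu\,e^{-\sum_{k\in S}\theta_k}\le\alpha^{-1}e^{-\mu(1-1/e)|S|}.$$
Since $1/2-1/e\ge1/8$, we get $|S|\le8\log(1/\alpha)/\mu\le\ell$. All but at most $d$ tuples therefore have an entry outside $S$. For those tuples, $(M\theta')_i\ge\mu/(4q)=1/(80q^2)$.

For part 3, each coordinate of $M\theta$ is nonzero with probability at most $q\mu=1/20$. Markov's inequality completes the proof. ∎
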